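# Heavy tails of unbiased sampling for linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In subsampled linear regression, a learner sees an $n\times d$ design matrix, pays for $k$ of the $n$ responses, and must come within a factor $1+\epsilon$ of the smallest total square loss. Leveraged volume sampling does this without bias, and it fails with probability at most $\delta$ once $k$ is of order $d\log(d/\delta)+d/(\epsilon\delta)$. The factor $1/\delta$ comes from Markov's inequality, and biased estimators can replace it by $\log(1/\delta)$.

We show that this factor is the price of unbiasedness. Every unbiased estimator that meets the $1+\epsilon$ bound both in expectation and with probability $1-\delta$ needs $\Omega(d/(\epsilon\delta))$ responses. The estimator may be adaptive, nonlinear and tuned to $\delta$, and the bound holds on *every* design with small leverage scores.

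We then determine the sample size for every design and every polynomial tail, up to a factor depending only on the exponent. It is a sum of explicit *tail scores*, and sampling by these scores attains it. Finally, telling the learner a single number, the optimal loss, lowers the worst-case sample size to $(1+o(1))\,d/(4\epsilon\sqrt\delta)$.

## 1 Introduction

When responses are costly, we would like to solve a least squares problem after looking at only a few of them. The resulting weight vector should be *unbiased*, so that averaging independent copies drives the error to zero. It should also be *reliable*, so that a single run rarely has a large loss.

Dereziński, Warmuth and Hsu [1] introduced leveraged volume sampling to obtain both properties. Their estimator is unbiased, and its loss is at most $1+\epsilon$ times the optimum with probability $1-\delta$ at sample size

$$k=O\Big(d\log\frac d\delta+\frac d{\epsilon\delta}\Big).$$

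They later proved that the loss bound also holds in expectation [2].

The term $d/(\epsilon\delta)$ looks like slack in the analysis. It arises from one application of Markov's inequality, and a median of independent runs reduces it to $(d/\epsilon)\log(1/\delta)$. The median is biased, but one might hope to correct that bias or to avoid it with a better joint distribution.

We prove that neither is possible without giving up the expected loss bound. In particular, for $\epsilon\le1$ and $\delta\le 1/\ln(ed)$, leveraged volume sampling is worst-case optimal up to a constant among all unbiased estimators with its two loss guarantees. The table gives the worst-case sample sizes for these guarantees when $\epsilon\le 1$ and $\delta$ is small.

| Class of estimators | Sample size | Reference |
|---|---|---|
| unrestricted | $O\big((d/\epsilon)\log(1/\delta)\big)$ | standard, Lemma 1 |
| unbiased | $\Theta\big(d/(\epsilon\delta)\big)$ | Theorems 2 and 6 |
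| linear, biased or not | $\Theta\big(d/(\epsilon\delta)\big)$ | Theorem 4 and [4, 5] |
| unbiased, given the optimal loss | $(1+o(1))\,d/(4\epsilon\sqrt\delta)$ | Theorem 8 |

The obstruction is the same for higher moments. On a design with equal leverage scores and $n\ge d/\epsilon$, an unbiased estimator whose relative excess loss has root mean square at most $\epsilon$ needs $\Omega(n^{1/3}(d/\epsilon)^{2/3})$ responses. The sample size then depends on the number of data points.

**Related work.** Unbiased subsampled regression was developed in [1, 2, 3]. Chen and Price [4] showed that $\Theta(d/\epsilon)$ responses are necessary and sufficient at constant confidence when bias is allowed. Lower bounds on the mean squared error of unbiased estimators appear in [7].

The closest lower bound is due to Musco, Musco, Woodruff and Yasuda [6, Theorem 12.8]. Using one outlying response in dimension one, they show that sampling-and-reweighting algorithms need $\Omega(1/\delta)$ responses. Our results give the full product $d/(\epsilon\delta)$, and for unbiased estimators they assume nothing about the form of the algorithm. To our knowledge, no earlier result separates biased from unbiased estimators in this model.

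In mean estimation, the sample mean is the only symmetric deterministic unbiased estimator [8], and Chebyshev's inequality is essentially tight for it [9]. This does not settle the tails of randomized estimators, since mean-zero noise can lower a tail probability.

Kamath et al. [10] prove a related trade-off between bias, accuracy and $(\epsilon,\delta)$-differential privacy under a known variance bound. It features a factor $\delta^{-1/2}$, and the estimator in our Theorem 8 uses their idea of clipping and then restoring the clipped part on a rare event. Our main theorem gets the larger factor $\delta^{-1}$ by exploiting that the scale of the noise is unknown.

We use three other standard ideas. Bounding inclusion probabilities through unbiasedness is classical in survey sampling [11], and so is the difference estimator [12]. Median selection goes back to [13, 14].

**Outline and contributions.** Section 2 defines the model and states the lower bounds. Section 3 develops the main tool, an argument that hides one nonzero response among others at every possible density. Section 4 introduces tail scores, proves matching bounds on every design, and treats a known optimal loss. We close with two open problems in Section 5.

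## 2 Unbiased sampling for linear regression

### 2.1 Setting

Let $X\in\mathbb R^{n\times d}$ have rank $d$ and nonzero rows $x_i^\top$. For $y\in\mathbb R^n$, put $L(w)=\|Xw-y\|^2$, with minimizer $w^*$ and minimum $L^*$. The leverage scores $l_i=x_i^\top(X^\top X)^{-1}x_i$ lie in $(0,1]$ and sum to $d$.

An *estimator of size* $k\ge1$ knows $X$, draws a random seed, requests at most $k$ entries of $y$, and returns $\widehat w$. Each request may depend on the seed and on earlier answers. The estimator is *unbiased* if $\mathbb E[\widehat w]=w^*$ for every $y$. It is *$(\epsilon,\delta)$-accurate* if, for every $y$,

$$\mathbb E[L(\widehat w)]\le(1+\epsilon)L^*,\tag{E}$$

$$\Pr\big(L(\widehat w)>(1+\epsilon)L^*\big)\le\delta.\tag{T}$$

As in [1], we pass to $U=X(X^\top X)^{-1/2}$, with rows $u_i^\top$, and to the coordinates $v=(X^\top X)^{1/2}w$. Then

$$v^*=\sum_i y_iu_i,\qquad \|u_i\|^2=l_i,\qquad L(w)=L^*+\|v-v^*\|^2,\qquad L^*\le\|y\|^2.$$

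An estimator has *squared bias at most $\beta$* if $\|\mathbb E[\widehat v]-v^*\|^2\le\beta L^*$ for every $y$. We write $X_N$ for the design made of $N$ stacked copies of $I_d$. All its leverage scores equal $1/N$.

### 2.2 Biased estimators

We use one guarantee from the literature, a version of the result of [4] that holds in expectation. By Dolbeault and Chkifa [5, Theorem 1.1, eq. (1)], for every $m\ge16d$ there is a weighted least squares estimator of size $m$, with rows and weights chosen independently of $y$, such that

$$\mathbb E\|\widehat v-v^*\|^2\le\frac{128\,d}{m}\,L^*.\tag{1}$$

Median selection turns this into an estimator with light tails (proof in Appendix A).

**Lemma 1.** *For every $\gamma\in(0,1]$ and integer $s\ge2$, there is a non-adaptive estimator $\widetilde v$ of size $O(sd/\gamma)$ such that, for all $t\ge1$ and $0<h\le s/2$,*

$$\Pr\big(\|\widetilde v-v^*\|^2>t\gamma L^*\big)\le t^{-s},\qquad \mathbb E\|\widetilde v-v^*\|^{2h}\le2(\gamma L^*)^h.$$

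Taking $\gamma=\epsilon/2$ gives an $(\epsilon,\delta)$-accurate estimator of size $O((d/\epsilon)\log(2/\delta))$ for $\epsilon\le1$.

### 2.3 Lower bound for unbiased estimators

Our main result holds for each design separately. Throughout, $c=10^{-5}$. We have not tried to optimize this constant.

**Theorem 2.** *Let $\epsilon>0$ and $\delta\in(0,1]$. Every unbiased $(\epsilon,\delta)$-accurate estimator for $X$ has size*

$$k\ \ge\ c\sum_{i=1}^n p_i,\qquad\text{where}\quad p_i=\min\Big\{1,\ \sqrt{\frac{l_i}{\epsilon}},\ \frac{l_i}{\epsilon\delta}\Big\}.\tag{2}$$

*In particular, $k\ge c\,d/(\epsilon\delta)$ whenever $\max_il_i\le\epsilon\delta^2$. The same bounds hold if the squared bias is at most $\frac14\min_il_i$.*

For equal leverage scores, the sum is $\min\{n,\sqrt{nd/\epsilon},\,d/(\epsilon\delta)\}$. Corollary 7 shows that for $\epsilon\le1$ the theorem is tight up to a constant when $\max_il_i\le\epsilon\delta^2$, and up to $O(\log(e/\delta))$ on every design.

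When $X$ is a column of ones, Theorem 2 is a statement about mean estimation. Consider a randomized estimator of the mean from $k$ i.i.d. samples. Suppose that on all finitely supported distributions it is unbiased and has variance $O(\sigma^2/k)$. Then for each small $\delta$, some distribution makes its error $\Omega(\sigma/\sqrt{k\delta})$ with probability above $\delta$.

Some condition like (E) is needed, because a bias can be cancelled on a rare event. If $\bar v$ is any unbiased estimator and $b$ is an independent Bernoulli$(\delta/2)$ variable, then $\widetilde v+\frac{2b}{\delta}(\bar v-\widetilde v)$ is unbiased and usually equals $\widetilde v$. Theorem 2 shows that all such constructions pay in variance, which is the quantity that governs averaging.

Unbiasedness, on the other hand, need not be exact.

**Corollary 3.** *Let $\epsilon\le1$ and $0\le\beta\le\epsilon/4$. There is a design on which every $(\epsilon,\delta)$-accurate estimator with squared bias at most $\beta$ has size*

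$$k\ge\frac c2\cdot\frac{d}{\epsilon\delta+2\sqrt{\epsilon\beta}}.$$

**Proof** Let $\lambda=\max\{4\beta,\epsilon\delta^2\}$ and take $X_N$ with $N=\lfloor1/\lambda\rfloor\ge1/(2\lambda)$. Then $l_i\ge\lambda\ge4\beta$ and $p_i\ge\sqrt{\lambda/\epsilon}$. Theorem 2 gives $k\ge cd/(2\sqrt{\epsilon\lambda})$. ∎

So for small $\delta$, any $(\epsilon,\delta)$-accurate method of size $O((d/\epsilon)\log(1/\delta))$ has squared bias $\Omega(\epsilon/\log^2(1/\delta))$ on some problem. No amount of averaging brings its relative excess loss below that level.

Finally, call an estimator *linear* if $\widehat w=Ay$ for a random matrix $A$ that is independent of $y$ and has at most $k$ nonzero columns. This covers every scheme that samples and rescales rows based on $X$ and then solves the subproblem. For this class we need neither unbiasedness nor (E) (proof in Appendix B).

**Theorem 4.** *Let $\delta\le1/28$. If every design with $d$ columns admits a linear estimator of size $k$ satisfying* (T), *then $k\ge2^{-11}d/(\epsilon\delta)$.*

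## 3 Hiding a spike among other spikes

Call a nonzero response a *spike*. An estimator that sees only zeros has to output zero. To be unbiased on a response vector with one spike, it must therefore overreact in the rare runs that find the spike.

Such a run cannot tell how many other spikes went unseen. Adding spikes makes the overreaction more frequent, but it also raises $L^*$, and with it the tolerated error. Since the estimator may randomize the size of its reaction, we use a whole range of spike densities. Each density controls one reaction size, and (E) controls the largest reactions.

For a fixed seed, let $S(y)$ be the set of requested indices and $\widehat v(y)$ the output. We use the following property of any adaptive procedure:

$$\text{if $y'$ agrees with $y$ on $S(y)$, then $S(y')=S(y)$ and $\widehat v(y')=\widehat v(y)$.}\tag{3}$$

Let $\mu_i=\Pr(i\in S(0))$, so that $\sum_i\mu_i\le k$.

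**Lemma 5.** *Let $0<\eta\le\epsilon$. Suppose an estimator of size $k$ satisfies* (T), *has squared bias at most $\frac14\min_il_i$, and has $\mathbb E\|\widehat v-v^*\|^2\le\eta L^*$ for every $y$. Then for every $J\subseteq[n]$, with $p_i$ as in (2),*

$$\sum_{i\in J}p_i\ \le\ 4\cdot10^4\sum_{i\in J}\mu_i+2^{14}\,\frac{\eta}{\epsilon}\,k.$$

Theorem 2 is the case $J=[n]$ and $\eta=\epsilon$. The general form is needed in Section 4.

### 3.1 Proof of Lemma 5

Let $K=10^4$, and collect the undersampled rows in

$$B=\Big\{i\in J:\ \mu_i\le\frac{p_i}{4K}\Big\},\qquad P=\sum_{i\in B}p_i.$$

The other rows of $J$ contribute at most $4K\sum_{i\in J}\mu_i$. It remains to prove $P\le2^{14}k\eta/\epsilon$, and we may assume $P>0$.

**Step 1: one spike forces a large reaction.** For $i\in B$, let $y^{(i)}=\sqrt{p_i}\,e_i$ and $W_i=\|\widehat v(y^{(i)})\|$. The input $y=0$ has $L^*=0$, so $\widehat v(0)=0$ almost surely. We discard the exceptional seeds. By (3),

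$$W_i>0\quad\Longrightarrow\quad i\in S(0)\ \text{ and }\ i\in S(y^{(i)}).\tag{4}$$

The input $y^{(i)}$ has $\|v^*\|=\sqrt{p_il_i}$ and $L^*\le p_i$. The assumptions on bias and mean squared error therefore give

$$\mathbb E[W_i]\ge\tfrac12\sqrt{p_il_i},\qquad \sqrt{\mathbb E[W_i^2]}\le\sqrt{p_i}\,\big(\sqrt\eta+\sqrt{l_i}\big).$$

By (4) and Cauchy–Schwarz, $\frac12\sqrt{l_i}\le\sqrt{\mu_i}(\sqrt\eta+\sqrt{l_i})$. Since $\mu_i\le1/16$, this yields $l_i\le16\mu_i\eta$. Hence

$$l_i\le\eta,\qquad \sum_{i\in B}l_i\le16k\eta,\qquad \mathbb E[W_i^2]\le4\eta p_i.\tag{5}$$

Set $t_i=K\sqrt{\epsilon\max\{p_i,\delta\}}$. The definition of $p_i$ implies $l_i\ge\epsilon p_i\max\{p_i,\delta\}$, so $\sqrt{p_il_i}\ge p_it_i/K$. Using (4) again,

$$\mathbb E(W_i-t_i)_+\ \ge\ \mathbb E[W_i]-t_i\mu_i\ \ge\ \frac{p_it_i}{4K}\ \ge\ \frac{p_i}4\sqrt{\epsilon\delta}.$$

For $t>0$, define

$$B_t=\{i\in B:t_i\le t\},\qquad \Psi(t)=\sum_{i\in B_t}\Pr(W_i>t).$$

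Summing the previous inequality over $B$, and applying Markov's inequality with (5), we obtain

$$\int_0^\infty\Psi(t)\,dt\ge\frac P4\sqrt{\epsilon\delta},\qquad \Psi(t)\le\frac{4\eta P}{t^2}.\tag{6}$$

**Step 2: many spikes make large reactions frequent.** Fix $t>0$ and let

$$\rho=\min\Big\{\frac1{4k},\ \frac{t^2}{288\,\epsilon P}\Big\}.$$

Independently of the seed, form $R\subseteq B_t$ by including each index independently with probability $\rho$. Let $y^R=\sum_{j\in R}y^{(j)}$. For $i\in B_t$, let $F_i$ be the event that $i\in R$, that $W_i>t$, and that $R'=R\setminus\{i\}$ satisfies

$$R'\cap S(y^{(i)})=\emptyset,\qquad \sum_{j\in R'}p_j\le4\rho P,\qquad \sum_{j\in R'}l_j\le16\eta.$$

Condition on the seed and on $i\in R$. Each of the three displayed requirements then fails with probability at most $1/4$. This follows from a union bound for the first, and from Markov's inequality and (5) for the other two. Thus

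$$\Pr(F_i)\ge\frac\rho4\,\Pr(W_i>t).\tag{7}$$

On $F_i$, the inputs $y^R$ and $y^{(i)}$ agree on $S(y^{(i)})$, so by (3) they produce the same run. By (4), that run has $S(y^R)\cap R=\{i\}$. *The events $F_i$ are therefore disjoint.*

We next show that the estimator fails on $y^R$ whenever $F_i$ occurs. Since $t_i\le t$, we have $p_i\le t^2/(K^2\epsilon)$, and so

$$\|y^R\|^2\le\frac{t^2}{K^2\epsilon}+\frac{t^2}{72\epsilon}\le\frac{t^2}{36\epsilon}.$$

Moreover $\sum_{j\in R}l_j\le17\eta\le17\epsilon$, so the solution for $y^R$ obeys

$$\|v^*\|\le\sum_{j\in R}\sqrt{p_jl_j}\le\sqrt{17\epsilon}\,\|y^R\|\le\frac{5t}6.$$

The output has norm $W_i>t$. It follows that

$$\|\widehat v(y^R)-v^*\|^2>\frac{t^2}{36}\ge\epsilon\|y^R\|^2\ge\epsilon L^*.$$

Condition (T) holds for each fixed $R$, so $\sum_i\Pr(F_i)\le\delta$. Together with (7), this gives

$$\Psi(t)\le\frac{4\delta}\rho=\max\Big\{16\delta k,\ \frac{1152\,\epsilon\delta P}{t^2}\Big\}.\tag{8}$$

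**Step 3: integrating over reaction sizes.** The function $\Psi$ vanishes below $K\sqrt{\epsilon\delta}$. By (6) and (8),

$$\Psi(t)\le\frac{1152\,\epsilon\delta P}{t^2}+\min\Big\{16\delta k,\ \frac{4\eta P}{t^2}\Big\}.$$

Since $\int_0^\infty\min\{a,b/t^2\}\,dt=2\sqrt{ab}$, the first inequality in (6) implies

$$\frac P4\sqrt{\epsilon\delta}\ \le\ \frac{1152}K\,P\sqrt{\epsilon\delta}+16\sqrt{\delta k\eta P}.$$

As $1152/K\le1/8$, we conclude that $P\le128^2\,k\eta/\epsilon$. ∎

## 4 Tail score sampling: a matching estimator

We now prescribe the whole tail of the loss. A *loss curve* is a nonincreasing function $f:(0,1]\to(0,\infty]$ with $f(1)<\infty$. An estimator *meets* $f$ if, for every $y$ and every $\delta$ with $f(\delta)<\infty$,

$$\mathbb E[L(\widehat w)]\le(1+f(1))L^*,\qquad \Pr\big(L(\widehat w)>(1+f(\delta))L^*\big)\le\delta.$$

Let $k^*(X,f)$ be the smallest size of an unbiased estimator that meets $f$. Define the *tail score* of row $i$ by

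$$\tau_i=\sup_{0<\delta\le1}\ \min\Big\{\delta,\ \frac{l_i}{\delta f(\delta)}\Big\}.$$

The bound $d/(\epsilon\delta)$ of [1] can be read as charging $l_i/(\epsilon\delta)$ to row $i$. The next theorem says that for polynomial tails each charge can be capped at $\delta$, and that no further saving is possible.

**Theorem 6.** *There is an absolute constant $C$ such that the following hold for every design $X$ and loss curve $f$.*

*(a) $k^*(X,f)\ge\frac c4\sum_i\tau_i$.*

*(b) If $f(1)\le1$ and $\delta^af(\delta)$ is nonincreasing for some $a\in(0,1]$, then $k^*(X,f)\le\frac Ca\sum_i\tau_i$. A non-adaptive estimator attains this bound.*

**Corollary 7.** *Let $\epsilon\le1$.*

*(i) For $f(\delta)=\epsilon\delta^{-a}$ with fixed $a\in(0,1]$,*

$$k^*(X,f)=\Theta\Big(\sum_{i=1}^n\min\big\{1,\ (l_i/\epsilon)^{1/(2-a)}\big\}\Big).$$

*(ii) Every design has an unbiased $(\epsilon,\delta)$-accurate estimator of size*

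$$O\Big(\min\Big\{\frac d{\epsilon\delta},\ \ln\frac e\delta\cdot\sum_ip_i\Big\}\Big).$$

**Proof** Part (i) follows by evaluating $\tau_i$. For the first bound in (ii), use $f(z)=\epsilon\delta/z$, for which $a=1$ and $\tau_i\le l_i/(\epsilon\delta)$.

For the second bound, let $a=1/\ln(e/\delta)$. Set $f(z)=(\epsilon/e)z^{-a}$ for $z\ge\delta$ and $f(z)=\infty$ otherwise. On $[\delta,1]$ we have $\epsilon/e\le f\le\epsilon$. So meeting $f$ implies $(\epsilon,\delta)$-accuracy, and $\tau_i\le e\,p_i$. ∎

At $a=1$, which is the tail given by Markov's inequality, the scores in (i) are capped multiples of the leverage scores. As $a$ decreases, they move toward square roots of leverage scores, which were proposed in [15] for a different criterion.

For equal leverage scores and $n\ge d/\epsilon$, part (i) reads

$$k^*(X,f)=\Theta\big(n^{\frac{1-a}{2-a}}(d/\epsilon)^{\frac1{2-a}}\big).$$

Improving the exponent of $\delta$ at all confidence levels therefore costs a power of $n$. A bound $\mathbb E(L(\widehat w)-L^*)^2\le(\epsilon L^*)^2$ implies meeting the curve with $a=1/2$, which proves the $n^{1/3}$ lower bound from the introduction.

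### 4.1 Proof of Theorem 6

**Part (a).** We group rows by the error level that determines their score. For each $i$, choose $\delta_i$ attaining at least half of the supremum $\tau_i>0$. For $j\ge1$, let

$$\epsilon_j=2^jf(1),\qquad J_j=\{i:\ \epsilon_j/2\le f(\delta_i)<\epsilon_j\}.$$

These sets partition $[n]$. For nonempty $J_j$, put $\delta^{(j)}=\min_{i\in J_j}\delta_i$. An estimator meeting $f$ satisfies (T) with parameters $(\epsilon_j,\delta^{(j)})$. Let $p_i^{(j)}$ be the corresponding quantities in (2). A minimum of two numbers is at most their geometric mean, so for $i\in J_j$,

$$\frac{\tau_i}2\le\min\Big\{\delta_i,\ \frac{2l_i}{\delta_i\epsilon_j}\Big\}\le2p_i^{(j)}.$$

Apply Lemma 5 to each $J_j$ with $\eta=f(1)$ and sum:

$$\sum_i\tau_i\le4\Big(4\cdot10^4\sum_i\mu_i+2^{14}k\sum_{j\ge1}2^{-j}\Big)\le\frac{4k}c.$$

**Part (b).** Let $q=2/a$ and $M=Aq$, where $A\ge12$ is an absolute constant fixed below. The estimator corrects a median estimate using a sample of its residuals.

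> **Tail score sampling**
>
> 1. Compute $\widetilde v$ from Lemma 1 with $\gamma=1$ and $s=\lceil q\rceil$. Write $r=y-U\widetilde v$.
> 2. Request all responses in $H=\{i:\tau_i=1\}$.
> 3. Independently, draw $m=\lceil M\sum_{i\notin H}\tau_i\rceil$ indices $\pi_1,\dots,\pi_m$ i.i.d. from $[n]\setminus H$, proportionally to $\tau_i$, and request their responses. Let $\nu_i\ge M\tau_i$ be the expected number of draws of row $i$.
> 4. Return $\displaystyle\widehat v=\widetilde v+\sum_{i\in H}r_iu_i+\sum_{t=1}^m\frac{r_{\pi_t}u_{\pi_t}}{\nu_{\pi_t}}$.

Since $f(1)\le1$, we have $\tau_i\ge l_i$, and hence $\sum_i\tau_i\ge d$. The size is therefore $O(q\sum_i\tau_i)$. The estimator is unbiased because $\mathbb E[\widehat v\mid\widetilde v]=\widetilde v+U^\top r=v^*$.

If $L^*=0$, the output is exact almost surely, so assume $L^*>0$. From $\|r\|^2=L^*+\|\widetilde v-v^*\|^2$ and Lemma 1,

$$\mathbb E\|r\|^2\le\big(\mathbb E\|r\|^q\big)^{2/q}\le3L^*.\tag{9}$$

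For $i\notin H$, the definition of $\tau_i$ gives

$$l_i\le\tau_i\,z\,f(z)\qquad\text{for all }z\in(\tau_i,1].\tag{10}$$

Taking $z=1$ bounds the conditional variance:

$$\mathbb E\big[\|\widehat v-v^*\|^2\mid\widetilde v\big]\le\sum_{i\notin H}\frac{l_ir_i^2}{\nu_i}\le\frac{f(1)}M\|r\|^2.\tag{11}$$

With (9), this proves the expected loss bound.

Now fix $\delta$ with $f(\delta)<\infty$. Write $\widehat v-v^*=D_1+D_2$, where $D_1$ is the conditionally centered contribution of the sampled rows with $\tau_i<\delta$, and $D_2$ is that of the rows with $\delta\le\tau_i<1$. It suffices to show that each has norm above $\frac12\sqrt{f(\delta)L^*}$ with probability at most $\delta/2$.

For $D_1$, use (10) with $z=\delta$. As in (11), we get $\mathbb E\|D_1\|^2\le3\delta f(\delta)L^*/M$. Markov's inequality bounds the probability by $12\delta/M\le\delta/2$.

For $D_2$, we use Pinelis's form of Rosenthal's inequality [16, Theorem 4.1]. There is an absolute constant $C_0$ such that independent mean-zero Euclidean random vectors $Z_t$ satisfy, for all $q\ge2$,

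$$\Big(\mathbb E\Big\|\sum_tZ_t\Big\|^q\Big)^{1/q}\le C_0\Big[\sqrt q\,\Big(\sum_t\mathbb E\|Z_t\|^2\Big)^{1/2}+q\Big(\sum_t\mathbb E\|Z_t\|^q\Big)^{1/q}\Big].$$

We apply it conditionally on $\widetilde v$. The assumption on $f$ says that $f(z)\le(\delta/z)^af(\delta)$ for $z\ge\delta$. So, as in (11), the second moments sum to at most $\delta^{2/q}f(\delta)\|r\|^2/M$.

Letting $z\downarrow\tau_i$ in (10) gives $l_i\le\tau_i^{2-a}\delta^af(\delta)$ for the rows in $D_2$. Equivalently, $l_i^{q/2}\le\tau_i^{q-1}\delta f(\delta)^{q/2}$. Before centering, the $q$-th moments thus sum to

$$\sum_{i:\,\delta\le\tau_i<1}\frac{|r_i|^q\,l_i^{q/2}}{\nu_i^{q-1}}\le M^{1-q}\,\delta f(\delta)^{q/2}\,\|r\|^q.$$

Centering at most doubles each $L_q$ norm. Averaging over $\widetilde v$ with (9), and using $q^{1/q}\le3/2$, we obtain

$$\big(\mathbb E\|D_2\|^q\big)^{1/q}\le C_0\Big(\sqrt{\frac qM}+2qM^{\frac1q-1}\Big)\delta^{1/q}\sqrt{3f(\delta)L^*}\le\frac{7C_0}{\sqrt A}\,\delta^{1/q}\sqrt{f(\delta)L^*}.$$

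For $A\ge(28C_0)^2$, Markov's inequality bounds the probability by $2^{-q}\delta\le\delta/2$. ∎

### 4.2 Tail bounds when the optimal loss is known

The proof of Lemma 5 makes the estimator confuse inputs with very different values of $L^*$. This is essential. Call an estimator *informed* if it also receives the number $L^*$, with its guarantees required only when that number is correct (proof in Appendix C).

**Theorem 8.** *As $\delta\to0$, uniformly in $d\ge1$ and $\epsilon\in(0,1]$, the smallest $k$ for which every design with $d$ columns has an informed, unbiased, $(\epsilon,\delta)$-accurate estimator of size $k$ is*

$$(1+o(1))\,\frac{d}{4\epsilon\sqrt\delta}.$$

## 5 Conclusion

The $d/(\epsilon\delta)$ term in the analysis of leveraged volume sampling cannot be improved in the worst case by any other sampling and rescaling of rows. Nor can it be improved by any unbiased estimator with the same expected loss guarantee. Lighter polynomial tails cost a power of $n$, and tail scores give that cost for each design.

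Two questions remain open. For a single confidence level and designs with large leverage scores, our bounds can differ by a factor $O(\log(e/\delta))$, and we do not know which further features of $X$ determine the answer. Also, Lemma 5 uses a fixed cap on the number of requests. If only the expected number is limited, an estimator could keep sampling after a spike in order to learn about $L^*$, and the exponent of $\delta$ may change.

## A Proof of Lemma 1

Take $2s-1$ independent copies of the estimator in (1), each of size $\lceil128\cdot36\,d/\gamma\rceil$. Around each copy, draw the smallest closed ball containing at least $s$ copies. Return a copy whose ball is smallest. If $L^*=0$, all copies are exact almost surely, so assume $L^*>0$.

Call a copy *bad* if it is farther than $b=\frac13\sqrt{t\gamma L^*}$ from $v^*$. Each copy is bad with probability at most $1/(4t)$. So at least $s$ copies are bad with probability at most $\binom{2s-1}{s}(4t)^{-s}\le t^{-s}$.

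Otherwise at least $s$ copies are good. The selected ball then has radius at most $2b$ and contains a good copy, so $\|\widetilde v-v^*\|\le3b$. This proves the tail bound. Integrating it gives the moment bound with constant $s/(s-h)\le2$. ∎

## B Proof of Theorem 4

Let $t_0=d/(16k)$. Take the design $X_N$, with $N\ge1/t_0$ large enough in terms of $k,d,\epsilon,\delta$. For some coordinate $j$, the expected number of nonzero columns of $A$ that correspond to the $N$ rows $e_j^\top$ is at most $k/d$. We use only responses supported on these rows, viewed as vectors in $\mathbb R^N$.

Then $\widehat w_j=\alpha^\top y$ for a random vector $\alpha$ with $m$ nonzero entries, where $\mathbb E[m]\le k/d$. Set $g=\alpha-\frac1N\mathbf 1$. The excess loss is at least $N(g^\top y)^2$, so (T) implies

$$\Pr\big(N(g^\top y)^2>\epsilon\|y\|^2\big)\le\delta\quad\text{for every }y.\tag{12}$$

The input $y=\mathbf 1$ has $L^*=0$, so (T) also gives $\Pr(\sum_i\alpha_i\ne1)\le\delta$.

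For uniformly random signs $y$, the Paley–Zygmund inequality shows that $(g^\top y)^2\ge\|g\|^2/4$ with conditional probability at least $3/16$. By (12), $\Pr(\|g\|^2>4\epsilon)\le6\delta$. Hence the event

$$G=\Big\{\sum_i\alpha_i=1,\quad\|g\|^2\le4\epsilon,\quad m\le4k/d\Big\}$$

has probability at least $1-7\delta-\frac14\ge\frac12$.

Let $n(t)$ count the indices with $|g_i|>t$. On $G$ we have $n(t)\le4\epsilon/t^2$, and $n(t)=0$ for $t\ge2\sqrt\epsilon$. For $t_0\le t<2\sqrt\epsilon$, put $\rho=t^2/(4\epsilon)$. Let each $y_i$ independently be a random sign with probability $\rho$, and zero otherwise.

For large $N$, Chebyshev's inequality gives $\|y\|^2\le4\rho N$ with probability at least $1-\delta$, uniformly in $t$. So (12) yields $\Pr(|g^\top y|>t)\le2\delta$.

On $G$ we have $\rho\,n(t)\le1$. Some index with $|g_i|>t$ therefore has $y_i\ne0$ with conditional probability at least $\rho\,n(t)/2$. At least one of the two signs at the first such index gives $|g^\top y|>t$. Consequently,

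$$\mathbb E[n(t)\mathbf 1_G]\le\frac{8\delta}{\rho}=\frac{32\epsilon\delta}{t^2}\qquad\text{for all }t\ge t_0.$$

On the other hand, on $G$,

$$\int_{t_0}^\infty n(t)\,dt=\sum_i(|g_i|-t_0)_+\ge\sum_{i:\,\alpha_i\ne0}(\alpha_i-2t_0)\ge\frac12.$$

Taking expectations gives $\frac14\le32\epsilon\delta/t_0=512\,\epsilon\delta k/d$. ∎

## C Proof of Theorem 8

**Lower bound.** Let $\delta\le1/8$ and take $X_N$ with $N=\lfloor1/(4\epsilon\delta)\rfloor\ge2$. Its leverage scores equal $l=1/N\ge4\epsilon\delta$. Tell the estimator that $L^*=1$ and answer every request with zero. For some row $i$, the event $Q$ that $i$ is requested has probability $\mu\le k/(dN)$.

The inputs $\pm e_i/\sqrt{1-l}$ both have $L^*=1$, and their solutions are at distance at least $2\sqrt l$. Outside $Q$ they produce the same output. Their errors $\Delta^\pm=\widehat v-v^*$ have mean zero, so

$$2(1-\mu)\sqrt l\le\mathbb E\big[(\|\Delta^+\|+\|\Delta^-\|)\mathbf 1_Q\big]\le2\big(\mu\sqrt\epsilon+\sqrt{\epsilon\delta}\big).$$

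For the last step, split according to whether $\|\Delta^\pm\|$ exceeds $\sqrt\epsilon$, and apply Cauchy–Schwarz with (E) and (T). It follows that $\mu\ge\sqrt\delta/(1+2\sqrt\delta)$, and

$$k\ge\mu dN\ge\frac{1-4\delta}{1+2\sqrt\delta}\cdot\frac d{4\epsilon\sqrt\delta}.$$

**Upper bound.** If $L^*=0$, the estimator of Lemma 1 is exact. Otherwise rescale so that $L^*=1$. Let $\theta=\delta^{1/8}$, and assume that $\delta$ is below a small absolute constant.

Apply Lemma 1 with $\gamma=\theta^2\epsilon/2$ and $s=\lceil2\log_2(1/\delta)\rceil$. This uses $o(d/(\epsilon\sqrt\delta))$ responses. The error $Z_0=\|\widetilde v-v^*\|$ satisfies

$$\Pr(Z_0>\theta\sqrt\epsilon)\le\delta^2,\qquad \mathbb E[Z_0^2]\le\theta^2\epsilon.$$

Next draw $m=\lceil(1+4\theta)d/(4\epsilon\sqrt\delta)\rceil$ indices i.i.d. with probabilities $l_i/d$. Apply step 4 of tail score sampling with $H=\emptyset$ and $\nu_i=ml_i/d$. The result $\bar v$ is unbiased. As in (11), its error $Z_1=\|\bar v-v^*\|$ satisfies

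$$\mathbb E[Z_1^2]\le\frac dm(1+\theta^2)\le4\epsilon\sqrt\delta\,\frac{1+\theta^2}{1+4\theta}.$$

Let $D=\bar v-\widetilde v$, and define the overshoot

$$Y=\big(\|D\|-(1-\theta)\sqrt\epsilon\big)_+\le\big(Z_1-(1-2\theta)\sqrt\epsilon\big)_++\big(Z_0-\theta\sqrt\epsilon\big)_+.$$

Use $(z-b)_+\le z^2/(4b)$ on the first term and Cauchy–Schwarz on the second:

$$\mathbb E[Y]\le\sqrt{\epsilon\delta}\,\frac{1+\theta^2}{(1+4\theta)(1-2\theta)}+\theta\delta\sqrt\epsilon\le(1-\theta)\sqrt{\epsilon\delta}.$$

We now round the overshoot at random. Let $h=\sqrt{\epsilon/\delta}$. If $Y\ge h$, set $Y'=Y$. Otherwise set $Y'=h$ with probability $Y/h$, and $Y'=0$ with the remaining probability. Return

$$\widehat v=\bar v+(Y'-Y)\frac D{\|D\|},$$

with $\widehat v=\bar v$ if $D=0$. The added term has conditional mean zero, so $\widehat v$ is unbiased and

$$\mathbb E\|\widehat v-v^*\|^2\le\mathbb E[Z_1^2]+h\,\mathbb E[Y]\le4\epsilon\sqrt\delta+(1-\theta)\epsilon\le\epsilon.$$

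This is (E). If $Y'=0$, then $\|\widehat v-\widetilde v\|\le(1-\theta)\sqrt\epsilon$. Therefore

$$\Pr\big(\|\widehat v-v^*\|^2>\epsilon\big)\le\Pr(Z_0>\theta\sqrt\epsilon)+\frac{\mathbb E[Y]}h\le\delta^2+(1-\theta)\delta\le\delta,$$

which is (T). ∎
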